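# The Limits of Data Value: Consumer Disclosure, Anonymous-Price Protection, and Independent Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, and Wang (2026) show in a Hotelling duopoly that voluntary disclosure, with anonymous prices capped at their no-data level, protects every consumer and can still support a profitable data service. This study determines how much value such protection leaves when tastes are independent. We consider symmetric zero-cost sellers with a common anonymous price, i.i.d. valuations with a nondecreasing hazard rate, and positive privacy costs independent of valuations. With two sellers who receive all disclosed records, a service that harms no consumer is worth at most $(e^2-3e+1)/(2e-1)\approx5.28\%$ of no-data sales, against up to 25% in the Hotelling benchmark. Any use of it loses money if all privacy costs exceed a threshold of about 6.92% of the price. Both constants are sharp. With three or more sellers under an equal-access rule, the ceiling is below 1.1%. With uniform valuations, any use loses money however small the privacy cost. For two sellers, letting the platform select records raises the sharp ceiling to about 21.5%, and protecting consumers only in aggregate raises it to about 38.6%.

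## 1. Introduction

A marketplace that sells targeting data needs consumers to disclose and sellers to subscribe. Liu, Lu, and Wang (2026), henceforth LLW, link the two decisions. When consumers can buy anonymously, a seller has nothing to fear from a rival's exclusive access, so the platform earns only the revenue that the data adds. Because some of this revenue may come from higher anonymous prices, LLW propose capping those prices at the no-data level. Their Proposition 11 shows that the cap protects every consumer and that the service can remain profitable by creating transactions. This raises a question: *how much data value can survive when no consumer may be harmed?*

The answer depends on who discloses. Disclosure attracts consumers who regard two products as close substitutes, since sellers compete hardest for them. On a Hotelling line, these consumers are also the least willing to pay for their favorite product. In a partially covered market, discounts therefore go first to people who were not buying. With independent tastes, a nearly indifferent consumer may value both products highly. She was already buying, and her disclosure replaces a full-price sale with a cheap one. The cap prevents sellers from recovering this loss elsewhere.

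### 1.1. Our Approach and Contributions

We keep LLW's timing, contracts, zero marginal costs, and restriction to a common anonymous price. Our baseline replaces the line with i.i.d. valuations whose hazard rate is nondecreasing. Positive privacy costs may have any distribution independent of valuations.

Our first contribution is the exact ceiling on data value when no consumer is harmed. It is about 5.28% of no-data sales for two sellers, and below 1.1% for more sellers under an equal-access rule. The bound covers every common anonymous price that protects consumers, whether chosen in equilibrium or imposed. Capped equilibria with exponential valuations approach it.

Our second contribution identifies when the cap prevents data use altogether. This occurs if all privacy costs exceed about 6.92% of the no-data price, a threshold that cannot be lowered. It also occurs at every privacy cost if at least $4/9$ of the consumers who value a product positively value it above its price. All uniform markets satisfy this condition.

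Third, we measure the alternatives in duopoly. The sharp ceiling is about 29.7% on Hotelling lines with symmetric log-concave densities. With independent tastes, it is about 21.5% if the platform can select records and 38.6% if consumers are protected only in aggregate.

### 1.2. Literature Review

**Data value and platform monetization.** Montes et al. (2019) price data by the loss from facing an informed rival. Chen and Zhang (2026) show that a sole tracking firm cannot attract privacy-sensitive consumers, and LLW use this mechanism to eliminate defensive fees. The contracting model, the identity between data value and revenue gain, and the cap are all LLW's. Gradwohl and Tennenholtz (2023) obtain Pareto improvements by sharing data on selected consumers, an idea we use in Section 4.2.

**Personalized pricing and competition.** Thisse and Vives (1988) study personalization on a line. Rhodes and Zhou (2024) study general oligopoly, including exponential valuations, and show that personalization benefits firms when coverage is low. We determine how much of that benefit is compatible with consent and individual protection. For a monopolist, Bergemann et al. (2019), Elmachtoub et al. (2021), and Kleer et al. (2026) give sharp comparisons of personalized and uniform pricing. Those comparisons involve neither competition nor a disclosure decision.

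**Consumer privacy and disclosure.** Rhodes and Zhou (2021) analyze privacy choice in oligopoly. Ali et al. (2023) and Anderson et al. (2023) give conditions under which consumer control benefits all consumers. Our payment rule resembles that of Anderson et al., where two sellers compete for each contested consumer beneath a list price. Our question is whether a platform would supply a protective outcome, and how much it could earn over a whole class of markets.

**Roadmap.** Section 2 sets out the model, Section 3 states the main bounds, Section 4 examines extensions, and Section 5 concludes. All proofs are in the appendix.

## 2. Model and the Value of Platform Data

**Operational setting.** A platform hosts $n\ge2$ symmetric sellers with zero marginal cost and takes a commission $\gamma\in[0,1)$. There is a unit mass of consumers with unit demand and an outside option of zero. A consumer has valuations $v_1,\dots,v_n$, which may be negative, and a privacy cost $c>0$. Privacy costs are independent of valuations unless stated otherwise. Write $v_{(1)}\ge v_{(2)}$ for her two highest valuations and $d=v_{(1)}-v_{(2)}$ for their gap.

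**Data-governance regimes.** Without data, a common price $P$ yields industry revenue
$$R(P)=P\Pr(v_{(1)}\ge P).$$
Under *no data collection* (NDC), we fix a symmetric pure-strategy equilibrium price $p$ with $R^{\rm NDC}=R(p)>0$. Under *voluntary data disclosure* (VDD), a consumer either stays anonymous or incurs $c$ and reveals her valuations to all subscribers.

**Sequence of events and information.** The platform first contracts with sellers, and access is publicly observed. Sellers then set anonymous prices. Consumers decide whether to disclose, anticipating these prices without observing them. Subscribers make personalized offers to disclosers, and purchases follow. Indifferent consumers disclose and buy.

An *outcome* consists of a common anonymous price $P>0$ and the choices it induces when all sellers subscribe. Its industry revenue is $R^{\rm VDD}(P)$. It is an *equilibrium under the cap* $\bar P\ge P$ if, with disclosure held fixed, no seller gains from another anonymous price in $[0,\bar P]$. It is *protective* if almost every consumer obtains at least her no-data utility $(v_{(1)}-p)^+$.

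### 2.1. Disclosure and Platform Data Value

We use LLW's valuation of the service. With two sellers, disclosing to a sole subscriber leaves a consumer her surplus from the rival's anonymous offer, less $c$. Nobody does so, and a seller who rejects the service keeps its no-data revenue. For $n\ge3$, we secure the same rejection payoff by imposing LLW's equal-access rule: the service operates only if everyone subscribes. Fees then extract a share $1-\gamma$ of the revenue change, and commissions collect the rest. The platform's *data value* is
$$V=R^{\rm VDD}(P)-R^{\rm NDC}.$$

**Lemma 1 (Disclosure and protection).** *Suppose valuations are atomless.*

*(A) A consumer discloses if and only if $v_{(2)}\ge c$ and $d\le P-c$, and she then pays $d$. Any other consumer pays $P$ if $v_{(1)}\ge P$ and nothing otherwise.*

*(B) Every outcome with $P\le p$ is protective. A protective outcome with $P>p$ has, almost surely, the same choices and payments as the outcome with $P=p$.*

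Part (B) shows that bounding outcomes under LLW's cap bounds all protective outcomes.

### 2.2. Independent-Taste Microfoundation

An *independent market* has i.i.d. atomless valuations, as in Perloff and Salop (1985), with a nondecreasing hazard rate. Formally, if $S(u)=\Pr(v_i\ge u)$, then $\Lambda=-\ln S$ is convex. The class includes uniform, normal, logistic, Gumbel, and exponential valuations with any location and scale.

### 2.3. Scope and Limitations

Our upper bounds do not require $P$ to be an equilibrium price, so they do not depend on equilibrium existence or selection under VDD. Every example establishing sharpness is an equilibrium. We do not cover asymmetric sellers, asymmetric or randomized anonymous prices, or advance commitment to personalized offers.

## 3. Product-Market Outcomes

### 3.1. No Data Collection: Benchmark

The upper bounds use one familiar property of the no-data equilibrium: the price is at most the single-product monopoly price.

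**Lemma 2 (NDC benchmark).** *In an independent market, $\Lambda$ has slope at most $1/p$ on $(-\infty,p]$, and $R$ is nondecreasing on $[0,p]$.*

### 3.2. Voluntary Disclosure: The Ceiling on Data Value

Normalize the anonymous price to one and suppose privacy costs are negligible. A consumer who values at least two products positively then pays $\min\{d,1\}$. The next lemma shows that, for given coverage, exponential valuations maximize the mean of this payment.

**Lemma 3 (Capped valuation gaps).** *Let $k\ge2$ nonnegative variables be i.i.d. and atomless, with a convex cumulative hazard $H$ whose slope is at most one on $[0,1]$. Let $x=H(1)>0$, and let $\delta$ be the gap between the two largest. Then*
$$\mathbb E\min\{\delta,1\}\le\frac{1-e^{-x}}{x},\qquad \Pr(\delta>1)\le e^{-x}.$$
*Both are equalities for the exponential distribution with rate $x$.*

The first inequality does not follow from a pointwise comparison, because a rising hazard narrows gaps among high valuations but can widen them among low ones. The slope restriction, which price competition supplies, makes the narrowing dominate.

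Write $\alpha=1-1/e$ and $\pi_k(q)=\binom nk q^k(1-q)^{n-k}$, and define
$$\kappa_n=\max_{0<q\le1}\ \frac{\sum_{k=2}^n\pi_k(q)\,(\alpha^k-1/e)}{1-(1-q/e)^n}.\tag{1}$$

**Proposition 1 (Sharp ceiling on data value).** *Consider independent markets with $n\ge2$ sellers.*

*(A) Every protective outcome satisfies $V\le\kappa_nR^{\rm NDC}$.*

*(B) For every $\varepsilon>0$, some market with a common privacy cost has an equilibrium under the cap $p$ with $V>(\kappa_n-\varepsilon)R^{\rm NDC}$.*

*(C) The constants satisfy*
$$\kappa_2=\frac{e^2-3e+1}{2e-1}\approx0.0528,\qquad 0<\kappa_n<0.011\quad(n\ge3).$$

The extremal duopoly shows why the ceiling is low. With standard exponential valuations, no-data revenue is about $0.600$, and unrestricted personalization would raise it to $1$. Under the cap and a vanishing privacy cost, new buyers contribute $0.129$, while discounts to existing buyers cost $0.097$. Only $0.032$ remains.

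### 3.3. When Protection Prevents Provision

Let $y^*\approx0.9308$ be the positive root of $e^y+e^{-y}=2+y$, and put $c^*=1-y^*\approx0.0692$.

**Proposition 2 (No profitable provision).** *Consider independent markets with $n\ge2$ sellers.*

*(A) If $c>c^*p$ almost surely, every protective outcome with positive-mass disclosure has $V<0$. For each $c_0\in(0,c^*)$, some market with common privacy cost $c_0p$ has an equilibrium under the cap $p$ with $V>0$.*

*(B) If $S(p)\ge\frac49S(0)$, every protective outcome with positive-mass disclosure has $V<0$, whatever the privacy-cost distribution. This condition holds whenever $\sqrt S$ is concave on $[0,p]$, and in particular for all uniform valuations.*

In these markets, the cap acts as a ban on data use: any service that consumers would use is one the platform would withhold. By contrast, LLW's capped service can be strictly profitable with privacy costs arbitrarily close to the price (take $c=3v/2-1$ and $v\uparrow1$ in their model).

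## 4. Extensions and Counterfactuals

### 4.1. Dependent Tastes

In LLW's uniform Hotelling market, profitable provision under the cap requires $1/2<v<1$ and $c<v-1/2$. Each seller's gain is $(v-c-\frac12)^2$ if $c\ge\frac{3v}2-1$ and $(4v-5v^2+4c^2)/16$ otherwise. Dividing by its no-data revenue $v^2/4$ gives a supremum of 25%, approached at $v=2/3$ as $c\downarrow0$.

More generally, call a duopoly a *log-concave Hotelling market* if $(v_1,v_2)=(b+t,b-t)$, where $b$ is constant and $t$ has a symmetric log-concave density.

**Proposition 3 (Dependent tastes).**

*(A) In log-concave Hotelling markets, every protective outcome has $V\le(2\sqrt e-3)R^{\rm NDC}$. Equilibria under the cap $p$ approach this bound.*

*(B) If $n=2$ and $(v_1,v_2)$ has any exchangeable log-concave density, every protective outcome has $V\le\frac23(e-2)R^{\rm NDC}$.*

LLW's uniform line is therefore close to the best log-concave line, which yields about 29.7%. We do not know whether the bound in part (B), about 47.9%, is sharp.

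### 4.2. Selective Access and Aggregate Protection

Under *selective access*, the platform announces a set of eligible types. Other consumers remain anonymous and bear no privacy cost. Under *aggregate protection*, all records are shared, but only total consumer surplus must be at least its no-data level.

**Proposition 4 (Two relaxations).** *Consider independent markets with two sellers.*

*(A) Under selective access, even with privacy costs that depend on valuations, every protective outcome satisfies*
$$V/R^{\rm NDC}\le\frac{e^2-2e-1}{2e-1}\approx0.215.$$

*(B) Every outcome with aggregate protection satisfies*
$$V/R^{\rm NDC}\le\frac{3e^2-8e+3}{4e-2}\approx0.386.$$

*Equilibria with exponential valuations approach both bounds. In (A), only no-data nonbuyers are eligible, and no cap is needed. In (B), the cap approaches approximately $1.78p$.*

### 4.3. Slack in the Anonymous-Price Cap

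A looser cap permits more revenue but weakens the welfare guarantee. Let $SW$ denote consumer surplus, net of privacy costs, plus industry revenue.

**Proposition 5 (Cap slack).** *Consider independent markets, and let $K\ge1$.*

*(A) Every outcome with $P\le Kp$ has $R^{\rm VDD}(P)\le K(1+\kappa_n)R^{\rm NDC}$.*

*(B) If also $V\ge0$, then $SW^{\rm VDD}\ge SW^{\rm NDC}/K$. For every $K>2$, some duopoly has an equilibrium under the cap $Kp$ with $V>0$ and $SW^{\rm VDD}<\frac4{K+3}SW^{\rm NDC}$.*

Part (A) says that data value above the ceiling requires higher anonymous prices. Matching LLW's 25% in an independent duopoly requires an increase of more than 18%. Part (B) shows that the worst-case welfare share under profitable provision is of order $1/K$. Table 1 collects the ceilings.

**Table 1. Supremum of Data Value as a Share of No-Data Sales**

| Tastes | Sellers | Records shared | Protection | Supremum |
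|---|---|---|---|---|
| Uniform Hotelling (LLW's capped equilibrium) | 2 | All | Individual | 25% |
| Log-concave Hotelling | 2 | All | Individual | 29.7% |
| Independent | 2 | All | Individual | 5.28% |
| Independent | 3 or more | All | Individual | below 1.1% |
| Independent uniform | 2 or more | All | Individual | 0 |
| Independent | 2 | Selected | Individual | 21.5% |
| Independent | 2 | All | Aggregate | 38.6% |

## 5. Conclusion and Managerial Implications

Anonymous-price protection shields consumers under any distribution of tastes, but its compatibility with a profitable service depends on that distribution. In the independent markets studied here, it leaves at most about 5.28% of sales, and in uniform markets it leaves nothing.

**First, find out who would disclose.** New transactions overstate the value of a service if nearly indifferent consumers are already buying.

**Second, treat eligibility as a design decision.** In the exponential duopoly with small privacy costs, restricting the service to nonbuyers roughly quadruples its value and still harms no consumer.

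**Third, choose the protection standard deliberately.** In independent duopolies, the ceilings under individual and aggregate protection differ by a factor of more than seven. A regulator who sets the cap at the no-data price should allow for the possibility that no service will be offered.

The sharp ceiling for general symmetric log-concave duopolies remains open, as does the treatment of asymmetric sellers.

# Appendix

Throughout, $M=\max_{j\ne1}v_j$, and $D(z)$ is seller 1's no-data demand at price $z$ when its rivals charge $p$. In an independent market, $D(z)=\mathbb E\,S(z+(M-p)^+)$.

## EC.1. Proofs of Main Results

**Proof of Lemma 1.** Bertrand competition gives a discloser utility $v_{(2)}^+-c$. Anonymity gives $(v_{(1)}-P)^+$. The former is weakly larger exactly when $v_{(2)}\ge c$ and $d\le P-c$. In that case the favorite seller wins at price $d$, proving (A).

If $P\le p$, anonymity alone delivers the no-data utility. Suppose $P>p$ and the outcome is protective. A consumer with $v_{(1)}>p$ cannot obtain $v_{(1)}-p$ anonymously, so $v_{(2)}^+-c\ge v_{(1)}-p$. She therefore discloses at both prices. A consumer with $v_{(1)}<p$ buys anonymously at neither price and makes the same choice at both. ∎

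**Proof of Lemma 2.** For $w\ge p$, convexity of $\Lambda$ gives $S(w-\varepsilon)\ge S(w)S(p-\varepsilon)/S(p)$. Averaging over $w=\max\{M,p\}$ yields
$$D(p-\varepsilon)\ge D(p)S(p-\varepsilon)/S(p).$$
Since a price cut is unprofitable, $(p-\varepsilon)S(p-\varepsilon)\le pS(p)$. Letting $\varepsilon\downarrow0$ gives $\Lambda'(p-)\le1/p$, and convexity extends the bound to the left of $p$. Hence $PS(P)$ is nondecreasing on $[0,p]$, and so is $R(P)=PS(P)\sum_{j=0}^{n-1}(1-S(P))^j$. ∎

**Proof of Lemma 3.** We use the standard representation of an increasing-hazard variable as a concave transform of an exponential (Barlow and Proschan 1975). The function $\varphi(t)=\sup\{u:H(u)\le t\}$ is continuous, increasing, and concave on $[0,\infty)$, with $\varphi(0)\ge0$ and $\varphi(x)=1$. We may write $\delta=\varphi(A)-\varphi(B)$, where $A>B$ are the two largest of $k$ independent standard exponentials. The gap $\Delta=A-B$ is standard exponential.

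If $\Delta\le x$, concavity gives $\delta\le\varphi(x)-\varphi(0)\le1$. This proves the second inequality.

For the first, let $\lambda=H'(1-)\in[x,1]$ and $a=1-e^{-\lambda}$. Since $H(u)\ge x+\lambda(u-1)$, the concave function $\psi(t)=\varphi(t)-t/\lambda$ is maximized at $x$. It is nondecreasing on $[0,x]$, rises there by at most $1-x/\lambda$, and is nonincreasing afterward. Because $\delta=\Delta/\lambda+\psi(A)-\psi(B)$,
$$\min\{\delta,1\}\le\min\{\Delta/\lambda,1\}+\int_0^x\mathbf 1\{B<t<A,\ \Delta<\lambda\}\,d\psi(t).\tag{EC.1}$$

For $t\le x\le\lambda$, put $\tau=1-e^{-t}$. Then
$$\begin{aligned}\Pr(B<t<A,\ \Delta<\lambda)&=\int_0^tk(k-1)(1-e^{-s})^{k-2}e^{-s}\,(e^{-t}-e^{-s-\lambda})\,ds\\&=\tau^{k-1}\bigl[ka-(1+(k-1)a)\tau\bigr].\end{aligned}$$
Over $\tau\ge0$, this expression peaks at $\tau=(k-1)a/(1+(k-1)a)$. By Bernoulli's inequality, its maximum satisfies
$$a\Bigl(1+\frac1{(k-1)a}\Bigr)^{-(k-1)}\le\frac{a^2}{1+a}.$$
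Taking expectations in (EC.1) gives
$$\mathbb E\min\{\delta,1\}\le\frac a\lambda+\Bigl(1-\frac x\lambda\Bigr)\frac{a^2}{1+a}.$$

The function $(1-e^{-x})/x=\int_0^1e^{-xs}ds$ is convex. Its tangent at $\lambda$ gives
$$\frac{1-e^{-x}}x\ge\frac a\lambda+\Bigl(1-\frac x\lambda\Bigr)\frac{a-\lambda(1-a)}\lambda.$$
It remains to check that $a^2/(1+a)\le(a-\lambda(1-a))/\lambda$, which rearranges to $\lambda\le a+a^2$. Since $\lambda=-\ln(1-a)$, the ratio $(\lambda-a)/a^2=\frac12+\frac a3+\frac{a^2}4+\cdots$ increases with $\lambda$. At $\lambda=1$ it equals $e/(e-1)^2<1$.

For exponential variables with rate $x$, the gap $\delta$ is exponential with rate $x$, which gives both equalities. ∎

**Proof of Proposition 1.**

*(1) The gain at a fixed privacy cost.* By Lemma 1(B), assume $P\le p$. Rescale money so that $P=1$. By Lemma 2, $\Lambda$ has slope at most one on $(-\infty,1]$. Define a consumer's *gain* as her VDD payment minus $\mathbf 1\{v_{(1)}\ge1\}$. The mean gain is $R^{\rm VDD}(1)-R(1)$.

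Condition on $c$, which leaves the law of valuations unchanged. If $c\ge1$, disclosure has probability zero and the gain is zero. Otherwise, put
$$y=1-c,\qquad q=S(c),\qquad x=\Lambda(1)-\Lambda(c)\in[0,y],\qquad F=1-e^{-x}.$$
If $x=0$, almost every discloser has $v_{(1)}\ge1$ and pays at most $y$. Her gain is then negative, and all other gains are zero.

Let $x>0$. Exactly $k$ valuations are at least $c$ with probability $\pi_k(q)$. If $k\le1$, the consumer does not disclose and the gain is zero. If $k\ge2$, the $k$ variables $(v_i-c)/y$ satisfy the hypotheses of Lemma 3, with $\delta=d/y$. The consumer pays $d$ if $\delta\le1$. If $\delta>1$, then $v_{(1)}>c+y=1$ and she pays $1$. Her payment is thus $y\min\{\delta,1\}+c\mathbf 1\{\delta>1\}$.

The conditional probability that $v_{(1)}\ge1$ is $1-F^k$. By Lemma 3, the conditional mean gain is at most
$$g_k(x,c)=F^k-y(1-F/x)-cF.\tag{EC.2}$$

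*(2) Monotonicity.* The function $g_k$ decreases in $k$. For fixed $x$, it decreases in $c$, because $\partial g_k/\partial c=e^{-x}-F/x<0$. Moreover,
$$g_k(x,c)/x\ \text{ increases in }x\in(0,1].\tag{EC.3}$$
Indeed, $F^k/x$ has logarithmic derivative $k/(e^x-1)-1/x>0$ on this interval. The subtracted term $y(1-F/x)+cF$ is concave in $x$ and tends to zero as $x\downarrow0$, so its ratio to $x$ is nonincreasing.

*(3) Part (A).* The ratio in (1) tends to zero as $q\downarrow0$. It is positive for small $q$, since $\alpha^2>1/e$ and the term $k=2$ dominates. Hence $\kappa_n$ is attained and positive.

By step (2), $g_k(x,c)\le g_k(x,0)\le x\,g_k(1,0)=x(\alpha^k-1/e)$. The mean gain at cost $c$ is therefore at most
$$x\kappa_n\bigl[1-(1-q/e)^n\bigr]\le\kappa_n\bigl[1-(1-qe^{-x})^n\bigr]=\kappa_nR(1).$$
Averaging over $c$ and using Lemma 2 gives $R^{\rm VDD}(P)\le(1+\kappa_n)R(P)\le(1+\kappa_n)R^{\rm NDC}$.

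*(4) Part (B).* Take $S(u)=\min\{1,qe^{-u}\}$ with $q\in(0,1]$. Whatever rivals charge, no-data demand at $z\ge0$ is proportional to $e^{-z}$. Thus $p=1$, $D(z)=e^{1-z}D(1)$, and $R^{\rm NDC}=1-(1-q/e)^n$.

Let everyone have cost $c\le1/8$ and anticipate a price $P\ge1$. Suppose seller 1 charges $z\in[c,P]$. Consumers with $M<c$ are anonymous and buy from it exactly when $v_1\ge z$. An anonymous consumer with $M\ge c$ and $v_1\ge z$ has $d>P-c$. She buys from seller 1 if it is her favorite. Otherwise $v_1-z<M-P$, and she does not. Anonymous demand is therefore
$$(1-S(c))^{n-1}qe^{-z}+\Pr(M\ge c,\ v_1>M+P-c).\tag{EC.4}$$

For $P=1$, the resulting revenue increases on $[c,1]$. A price $z<c$ earns at most $zD(z)<ceD(1)<D(1)/e$. The price $1$ earns at least $\Pr(v_1>\max\{M,1\}+1)=D(1)/e$. Hence $P=1$ is an equilibrium under the cap.

In this market $x=y$ and Lemma 3 holds with equality, so
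$$V=\sum_{k=2}^n\pi_k(qe^{-c})\bigl[(1-e^{-y})^k-ye^{-y}\bigr].\tag{EC.5}$$
Choose $q$ to maximize (1) and let $c\downarrow0$.

*(5) Part (C).* For $n=2$, the ratio in (1) is $q(\alpha^2-1/e)/(2/e-q/e^2)$. It is largest at $q=1$, which gives the stated value.

For $n\ge3$, write the denominator as $\sum_{k\ge1}\pi_k(1-\alpha^k)$. The numerator minus $0.011$ times the denominator equals $\sum_{k\ge1}b_k\pi_k$, where
$$b_1<-0.004,\qquad b_2<0.0251,\qquad b_3<-0.123,\qquad b_k<0\quad(k\ge4).$$
Also $\pi_2^2=\frac{3(n-1)}{2(n-2)}\pi_1\pi_3\le3\pi_1\pi_3$. The arithmetic–geometric mean inequality gives
$$0.004\pi_1+0.123\pi_3\ge2\sqrt{0.004\cdot0.123/3}\;\pi_2\ge0.0256\,\pi_2.$$
The sum is therefore negative for every $q\in(0,1]$. ∎

**Proof of Proposition 2.** Use step (1) of the preceding proof. The cases $c\ge1$ and $x=0$ give a nonpositive mean gain, which is negative if disclosure has positive probability. It therefore suffices to show that $g_2(x,c)<0$ when $x>0$. This gives $R^{\rm VDD}(P)<R(P)\le R^{\rm NDC}$.

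(A) Since $P\le p$, the rescaled cost exceeds $c^*$, so $y<y^*$. By (EC.3),
$$g_2(x,c)\le\frac xy\,g_2(y,c)=\frac xy\,e^{-y}\,(e^y+e^{-y}-2-y)<0.$$
The last factor is negative because it is strictly convex and vanishes at $0$ and $y^*$.

Conversely, if $c_0<c^*$, then $c_0<1/8$ and the term $k=2$ in (EC.5) is positive. It dominates the sum for small $q$.

(B) Here $x\le\Lambda(p)-\Lambda(0)\le x_0=\ln(9/4)$. Since $x_0>0.81>45/56$,
$$g_2(x,c)\le\frac x{x_0}g_2(x_0,0)=\frac x{x_0}\Bigl(\frac5{9x_0}-\frac{56}{81}\Bigr)<0.$$
If $\sqrt S$ is concave on $[0,p]$, its tangent at $p$ and Lemma 2 give $\sqrt{S(0)}\le\sqrt{S(p)}\,(1+p\Lambda'(p-)/2)\le\frac32\sqrt{S(p)}$. ∎

## EC.2. Proofs of Extensions

Let $Q=\{0<v_{(2)}\le v_{(1)}<1\}$. When $P=1$, a consumer with $v_{(1)}\ge1$ pays at most one, and any other consumer pays at most $d\mathbf 1_Q$. Hence
$$R^{\rm VDD}(1)-R(1)\le\mathbb E[d\mathbf 1_Q].\tag{EC.6}$$

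**Proof of Proposition 3.** Let $\hat S(u)=\Pr(v_{(1)}\ge u)=2\Pr(v_1\ge u,\ v_1\ge v_2)$. Integrating a log-concave function over some of its variables preserves log-concavity (Prékopa 1973), so $\hat S$ is log-concave in both parts.

We have $D(p)=\hat S(p)/2$ and $D(p-\varepsilon)\ge\hat S(p-\varepsilon)/2$. As in Lemma 2, the hazard rate of $v_{(1)}$ is at most $1/p$ below $p$, and $R$ is nondecreasing on $[0,p]$. By Lemma 1(B), take $P\le p$ and rescale to $P=1$. The density of $v_{(1)}$ at $u<1$ is then at most $\hat S(u)\le e^{1-u}R(1)$.

(A) The event $Q$ is empty unless $0<b<1$. In that case, $Q=\{|t|<\tau\}$ with $\tau=\min\{b,1-b\}\le1/2$. Since $v_{(1)}=b+|t|$, $d=2|t|$, and $b\ge\tau$,
$$\frac{\mathbb E[d\mathbf 1_Q]}{R(1)}\le\int_0^\tau2s\,e^{1-\tau-s}ds=2e\bigl[e^{-\tau}-(1+\tau)e^{-2\tau}\bigr].$$
The derivative has the sign of $1+2\tau-e^\tau>0$. The maximum is at $\tau=1/2$ and equals $2\sqrt e-3$.

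For sharpness, give $t$ density proportional to $e^{-|t|}$ on $[-L,L]$. Rescaling money by $2L$ places this market on LLW's unit line. For large $L$ and a small common cost $c$, let $\theta\in(0,1/2)$ solve $2\theta+c=1-e^{\theta-L}$. Set $b=\theta+c$ and $p=b+\theta$.

The hazard rate of $v_1$ at $p$ is $1/p$, so $p$ maximizes the log-concave function $z\Pr(v_1\ge z)$. This function bounds revenue from any uniform or anonymous price. Consumers with $t>\theta$ buy from seller 1 at $p$ under both regimes, since the disclosure set is $\{|t|\le\theta\}$. Thus $p$ attains the bound and is an equilibrium price under both regimes. As $L\to\infty$ and $c\downarrow0$, we have $\theta\to1/2$, $p\to1$, and
$$\frac V{R^{\rm NDC}}=\frac{\int_0^\theta2se^{-s}ds}{p(e^{-\theta}-e^{-L})}\longrightarrow2\sqrt e-3.$$

(B) Given $v_1+v_2=s$, the gap $d$ has a nonincreasing density, and $Q$ is the event $d<\min\{s,2-s\}$. The conditional mean of $d$ on $Q$ is thus at most $s/2$. Since $s/2=v_{(1)}-d/2$,
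$$\mathbb E[d\mathbf 1_Q]\le\tfrac23\mathbb E[v_{(1)}\mathbf 1_Q]\le\tfrac23R(1)\int_0^1ue^{1-u}du=\tfrac23(e-2)R(1).$$
Together with (EC.6), this proves the bound. ∎

**Proof of Proposition 4.** Rescale so that $\min\{P,p\}=1$. Put $x=\Lambda(1)-\Lambda(0)\le1$ and $F=1-e^{-x}$. If $x=0$, then $Q$ is null and the expectations over $Q$ below vanish, so assume $x>0$.

Conditional on both valuations being positive, use $\varphi$, $A$, and $B$ from Lemma 3. Then $Q=\{A<x\}$ almost surely, and $\varphi$ has slope at least one on $[0,x]$. Also,
$$R^{\rm NDC}\ge R(1)\ge S(0)^2(1-F^2)\ge S(0)^2(2e-1)/e^2.\tag{EC.7}$$

(A) Inequality (EC.6) still bounds the outcome's revenue minus $R(1)$. If $P>p$, this is because a protected consumer with $v_{(1)}\ge p$ pays at most $p$.

Let $w(t)=\Pr(B<t<A<x)=2(1-e^{-t})(e^{-t}-e^{-x})\le F^2/2$. The function $\varphi(t)-t$ is nondecreasing on $[0,x]$ and rises by at most $1-x$. Therefore
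$$\frac{\mathbb E[d\mathbf 1_Q]}{S(0)^2}=\int_0^xw\,d\varphi\le J(x):=1-e^{-2x}-2xe^{-x}+\tfrac12(1-x)F^2.$$
Differentiation gives $2e^xJ'(x)=2x+(1+2x)e^{-x}-e^x$. The right side is concave on $[0,1]$, zero at $0$, and positive at $1$. Hence $J(x)\le J(1)=1-2/e-1/e^2$, and (EC.7) gives the bound.

For sharpness, take standard exponential valuations and make exactly the types with $v_{(1)}<1$ eligible. Anonymous demand is at most $D(z)$ and equals $D(1)$ at $z=1$. Thus $P=1$ is an equilibrium without a cap. As $c\downarrow0$, $V\to J(1)$, while $R^{\rm NDC}=(2e-1)/e^2$.

(B) Proposition 1 covers $P\le p$, so let $P>p=1$. Aggregate protection implies $V\le SW^{\rm VDD}-SW^{\rm NDC}$. No-data buyers already receive their favorite product, so this difference is at most $\mathbb E[v_{(1)}\mathbf 1_Q]$. Since $\varphi(t)\le1-(x-t)$ on $[0,x]$,
$$\frac{\mathbb E[v_{(1)}\mathbf 1_Q]}{S(0)^2}\le W(x):=F^2-\int_0^x(1-e^{-t})^2dt.$$
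Here $W'(x)=F(2-3F)\ge0$, because $F\le\alpha<2/3$. Thus $W(x)\le W(1)=\frac32-\frac4e+\frac3{2e^2}$, and (EC.7) gives the bound.

For sharpness, take standard exponential valuations and set $P$ equal to a cap $K>1$. As $c\downarrow0$, the coefficient of $e^{-z}$ in (EC.4) tends to zero, while the second term tends to $e^{-K}/2$. For small $c$, anonymous revenue therefore increases on $[c,K]$. Its value at $K$ exceeds $c$, which bounds the revenue from any price below $c$. Hence $P=K$ is an equilibrium.

In the limit, revenue is $\mathbb E\min\{d,K\}=1-e^{-K}$, and the welfare gain is $W(1)$. Define $K^*\approx1.783$ by $1-e^{-K^*}-R^{\rm NDC}=W(1)$. For $K<K^*$ and small $c$, consumer surplus exceeds its no-data level. Letting $K\uparrow K^*$ approaches the bound. ∎

**Proof of Proposition 5.** (A) Proposition 1 covers $P\le p$. Otherwise, put $r=P/p\le K$ and compare with the outcome having price $p$ and privacy costs $c/r$.

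A consumer who originally discloses pays $d\le P$. Since $v_{(2)}\ge c/r$, she pays either $d$ or $p$ in the comparison. A consumer who originally buys anonymously has $v_{(1)}\ge P$ and $d>P-c$. Then $d>(P-c)/r$, so she remains anonymous and pays $p$. Every original payment is thus at most $r$ times the comparison payment. Applying Proposition 1(A) to the comparison proves the claim.

(B) Revenue is at least $R^{\rm NDC}$, and each consumer obtains at least $(v_{(1)}-Kp)^+$. Since $p+(u-Kp)^+\ge u/K$ for all $u\ge p$, the lower bound follows.

For the example, let $v_i$ equal $K/2$ plus a standard exponential, and let $c=K/2>1$. Against a rival price of one, no-data revenue is $z\Pr(v_1-v_2\ge z-1)$. This is log-concave and stationary at $z=1$. Hence $p=R^{\rm NDC}=1$ and $SW^{\rm NDC}=(K+3)/2$.

At $P=K$, consumers disclose exactly when $d\le K/2$, and everyone buys. A seller's anonymous demand is $e^{-K/2}/2$ at every price in $[K/2,K]$ and at most twice that at lower prices. Thus $P=K$ is an equilibrium under the cap. Since $d$ is standard exponential,
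$$V=\Bigl(\frac K2-1\Bigr)e^{-K/2}>0,\qquad SW^{\rm VDD}=\frac32+\frac K2e^{-K/2}<2=\frac4{K+3}SW^{\rm NDC}.$$
This proves the claim. ∎
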